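# Cube-Root Variability of Tuning Parameter Selection in the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria are a standard way to pick one model from a Lasso solution path. With many predictors this choice is known to be consistent in several settings, but consistency does not say how far it moves between samples. We derive its limiting distribution for correlated, well-conditioned designs with normal errors, $n>p\to\infty$, and dense fits. The model size is locally a Brownian motion along the path. Consequently the tuning parameter selected by AIC, BIC, $C_p$ or generalized cross-validation fluctuates on the scale $p^{-1/3}$ and follows Chernoff's distribution. The selected model differs from its target in about $p^{2/3}$ variables. The conditional distribution given the solution path accounts for a vanishing part of this variability. A pivotal confidence set for the target is nevertheless available from a single path: keep each model whose criterion exceeds the minimum by at most a fixed multiple of the square root of the number of variables in which it differs from the selected model. We also find the limit law of the loss due to tuning, and show that averaging the criterion locally improves the rate.

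**Keywords:** Chernoff's distribution; Confidence sets; Degrees of freedom; Lasso

## 1. Introduction

An analyst who fits the Lasso (Tibshirani 1996) usually reports the model that minimizes a selection criterion along the solution path. It is then natural to ask how stable this choice is, and which other models on the path deserve attention. Hu, Laber, Barker, and Stefanski (2019) approached these questions through the conditional distribution of the selected tuning parameter given the path. They showed that it is governed by the residual variance of the full model. The path is itself random, however, and a complete answer requires the unconditional distribution. We obtain that distribution when the number of predictors diverges. We then use it (i) to compare conditional with total variability and (ii) to build a set of candidate models that contains the optimal tuning parameter with prescribed probability.

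Existing theory for data-driven Lasso tuning in high dimensions gives consistency and upper bounds. Examples include Mousavi, Maleki, and Baraniuk (2018), Miolane and Montanari (2021), Bellec and Zhang (2021), and Zhu and Jiang (2026). Limit theory for tuned estimators in the classical setting is developed by Dæhlen, Hjort, and Hobæk Haff (2026), and Lei (2020) constructs confidence sets of candidate models by data splitting. Three works are closer to ours. For orthogonal designs with known variance, $C_p$ is a sum of independent discontinuous terms, which is the setting of cube-root asymptotics (Kim and Pollard 1990). Maillard (2021) proves a local Brownian approximation for cross-validation of Fourier density estimators. Ota (2026) proves a Poisson limit for the few Lasso coefficients within $O(1/n)$ of zero, at a fixed penalty and under an independent Gaussian design. Our problem involves about $p^{2/3}$ entries and exits of variables, each of which perturbs all the others. To our knowledge, neither the limit law nor the exact rate of the selected tuning parameter was known for such paths.

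Section 2 gives the setting. Section 3 states the limit theorems and the confidence set. Section 4 verifies the assumptions in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Penalized Linear Regression

Let $Y=X\beta_0+\epsilon$, where $X$ is a fixed $n\times p$ matrix with columns $x_j$ and $n>p$. The errors are independent and normal, and we choose units in which their variance is one. Put $\Sigma=X^\top X$ and
$$\hat\beta_\lambda=\operatorname*{argmin}_\beta\left\{\tfrac12\|Y-X\beta\|^2+\lambda\|\beta\|_1\right\}.$$
Let $S_\lambda$ be the support of $\hat\beta_\lambda$, let $\mathrm{df}_\lambda=|S_\lambda|$, and let $d(\lambda_1,\lambda_2)=|S_{\lambda_1}\triangle S_{\lambda_2}|$. As in Hu et al. (2019), the residual sum of squares splits as $\mathrm{RSS}_0+D_\lambda$. Here $\mathrm{RSS}_0$ belongs to the least-squares fit and $D_\lambda=\|X(\hat\beta_{\rm ols}-\hat\beta_\lambda)\|^2$.

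We consider criteria of the form
$$C(\lambda)=n\Psi(\mathrm{RSS}_0/n,\ D_\lambda/n,\ \mathrm{df}_\lambda/n),$$
with $\Psi(a_1,a_2,a_3)$ increasing in $a_3$. The main examples, none of which uses the error variance, are:

- the generalized information criterion (GIC), $\Psi=\log(a_1+a_2)+nw_na_3$, where $nw_n=2$ for AIC and $nw_n=\log n$ for BIC;
- generalized cross-validation (GCV), $\Psi=\log(a_1+a_2)-2\log(1-a_3)$;
- Mallows's $C_p$, $\Psi=a_1+a_2+2a_1a_3/(1-p/n)$.

Let $\hat\lambda$ be the smallest minimizer of $C$ over a compact interval $\Lambda$. Its target is the minimizer $\lambda_*$ of
$$Q(\lambda)=n\Psi\{\bar a(\lambda)\},\qquad \bar a(\lambda)=(1-p/n,\ ED_\lambda/n,\ E\,\mathrm{df}_\lambda/n).$$
For $C_p$, Stein's formula gives $Q(\lambda)=n+E\|X(\hat\beta_\lambda-\beta_0)\|^2$, so $\lambda_*$ is exactly the risk-optimal tuning parameter.

Limits are taken as $p\to\infty$. A quantity is *negligible* if it is $O(p^{-k})$ for every $k$. Write $v_\lambda=X_S\Sigma_{SS}^{-1}\operatorname{sign}(\hat\beta_{\lambda,S})$, with $S=S_\lambda$, for the direction in which the residual moves. Write $v^j_\lambda$ for the same vector on the path computed without column $j$. We assume the following for some $L=p^{o(1)}$ with $L\ge\log p$.

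**(A1)** The eigenvalues of $\Sigma$ and the interval $\Lambda$ lie in $[1/L,L]$. Also $n-p\ge n/L$ and $\|\beta_0\|\le p^{O(1)}$. The partial derivatives of $\Psi$ of orders one to three are bounded by $L$ on $[(1-p/n)/2,2]\times[0,\infty)\times[0,p/n]$.

**(A2)** Outside an event of negligible probability, $|x_j^\top v_\lambda^j|\le L$ for all $j$ and all $\lambda\in\Lambda$.

**(A3)** The point $\lambda_*$ is at least $1/L$ from the ends of $\Lambda$, and $Q(\lambda)-Q(\lambda_*)\ge p(\lambda-\lambda_*)^2/L$ on $\Lambda$. Also $E\,\mathrm{df}_{\lambda_*}\ge p/L$, and $\partial_2\Psi,\partial_3\Psi\ge1/L$ at $\bar a(\lambda_*)$.

For the three criteria above, the conditions on $\Psi$ follow from the others after enlarging $L$, provided $nw_n=p^{o(1)}$. The irrepresentable condition (Zhao and Yu 2006) bounds a quantity like that in (A2) by one, whereas our bound may diverge. Assumption (A3) says that the optimum is interior, nondegenerate and dense.

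## 3. The Sampling Distribution of $\hat\lambda$

We first describe the path on short intervals. The limit law of $\hat\lambda$ and the confidence set follow from this description.

### 3.1 Local Behavior of the Solution Path

A knot is a value of $\lambda$ at which a variable enters or leaves the model.

**Lemma 1.** *Under (A1) and (A2), $Q$ is twice continuously differentiable, and the expected number of knots in an interval is the integral of a continuous function $\kappa(\lambda)$. If (A3) also holds, then $H=Q''(\lambda_*)$ and $\kappa(\lambda_*)$ are both $p^{1+o(1)}$.*

Let $B$ be a standard two-sided Brownian motion.

**Theorem 1.** *Assume (A1) and (A2). Let $\lambda_0\in\Lambda$ be nonrandom and at least $1/L$ from the ends of $\Lambda$, with $\kappa=\kappa(\lambda_0)=p^{1+o(1)}$. Let $p^{-1/2+\eta}\le h\le p^{-\eta}$ for a fixed $\eta>0$. Then, in the topology of uniform convergence on compact sets,*
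$$\frac{\mathrm{df}_{\lambda_0+th}-\mathrm{df}_{\lambda_0}-E(\mathrm{df}_{\lambda_0+th}-\mathrm{df}_{\lambda_0})}{\sqrt{\kappa h}}\xrightarrow{d}B(t),\qquad
\frac{d(\lambda_0+sh,\lambda_0+th)}{\kappa h}\xrightarrow{P}|s-t|.$$

Thus the correlations among the predictors enter the local limit only through the single number $\kappa$.

### 3.2 Limiting Distribution of $\hat\lambda$

Let $Z$ and $M$ be the location and value of the maximum of $B(t)-t^2$. The law of $Z$ is Chernoff's (1964) distribution. Define
$$\theta=\partial_3\Psi\{\bar a(\lambda_*)\},\qquad \kappa=\kappa(\lambda_*),\qquad h=\left(\frac{4\theta^2\kappa}{H^2}\right)^{1/3},\qquad \nu=\frac{Hh^2}{2}=\theta\sqrt{\kappa h}.$$
By Lemma 1, $h=p^{-1/3+o(1)}$ and $\nu=p^{1/3+o(1)}$. We assume (A1)–(A3) for the rest of Section 3.

**Theorem 2.** *As $p\to\infty$,*
$$\left(\frac{\hat\lambda-\lambda_*}{h},\ \frac{C(\lambda_*)-C(\hat\lambda)}{\nu},\ \frac{d(\hat\lambda,\lambda_*)}{\kappa h}\right)\xrightarrow{d}(Z,\ M,\ |Z|).$$
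*For $C_p$, the loss $\ell(\lambda)=\|X(\hat\beta_\lambda-\beta_0)\|^2$ satisfies*
$$\frac{\ell(\hat\lambda)-\min_\Lambda\ell}{(32\kappa^2/H)^{1/3}}\xrightarrow{d}Z^2 .$$

Because $\nu\to\infty$, a rule that keeps the models within a fixed number of AIC units of the minimum retains $\lambda_*$ with probability tending to zero.

### 3.3 Conditioning on the Solution Path

**Corollary 1.** *There is a function $\tilde\lambda$ of $X$ and the solution path with $\hat\lambda-\tilde\lambda=o_P(h)$. For fixed $\alpha\in(0,1)$, the interval between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\lambda$ given the path has length $o_P(h)$. It contains $\lambda_*$ with probability tending to zero.*

This interval contains every value whose conditional probability exceeds $\alpha/2$, so the corollary also covers the upper-level sets of Hu et al. (2019). Their conditional interpretation is unaffected. With many predictors, however, they reflect a vanishing part of the sampling variability.

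### 3.4 A Pivotal Confidence Set for $\lambda_*$

The unknown constants $\kappa$ and $H$ cancel from a ratio of the last two coordinates in Theorem 2. A similar cancellation occurs in the likelihood ratio statistic of Banerjee and Wellner (2001). Let $\hat\theta$ be $\partial_3\Psi$ at the observed arguments for $\hat\lambda$, and define
$$\mathcal C_q=\left\{\lambda\in\Lambda:\ C(\lambda)-C(\hat\lambda)\le q\,\hat\theta\sqrt{d(\lambda,\hat\lambda)}\right\}.$$

**Theorem 3.** *The law of $M/\sqrt{|Z|}$ is continuous. For each $q>0$, the set $\mathcal C_q$ has diameter $O_P(h)$ and*
$$P(\lambda_*\in\mathcal C_q)\to P\big(M\le q\sqrt{|Z|}\big)\ \ge\ P(\chi^2_3\le q^2).$$

A quantile of the universal variable $M/\sqrt{|Z|}$ gives asymptotically exact coverage, and a $\chi^2_3$ quantile gives an explicit conservative set. For AIC, where $\hat\theta=2$, the rule
$$\mathrm{AIC}(\lambda)-\min\mathrm{AIC}\le5.6\sqrt{d(\lambda,\hat\lambda)}$$
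has asymptotic coverage at least 95%. It requires no resampling or refitting.

### 3.5 Smoothing the Criterion

The cube-root rate comes from the jumps of $\mathrm{df}_\lambda$, and it can be beaten.

**Proposition 1.** *Let $b=p^{-1/4}$, and let $\bar\lambda$ minimize $\bar C(\lambda)=(2b)^{-1}\int_{\lambda-b}^{\lambda+b}C$ over windows contained in $\Lambda$. With probability tending to one, $|\bar\lambda-\lambda_*|\le p^{-3/8+o(1)}$ and, for $C_p$, $\ell(\bar\lambda)-\min_\Lambda\ell\le p^{1/4+o(1)}$.*

## 4. Illustrative Examples

Here and below, $K$ denotes a constant that may change between occurrences.

### 4.1 Correlated Designs

**Proposition 2.** *Let $\log^3p\le L=p^{o(1)}$ and $\Lambda\subset[1/L,L]$. The eigenvalue condition in (A1) and assumption (A2) hold in each of the following cases.*

*(a) The eigenvalues of $\Sigma$ lie in $[1/K,K]$ and $|\Sigma_{jk}|\le Ke^{-|j-k|/K}$.*

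*(b) The rows of $X$ are independent $N(0,\Xi/n)$, with $p/n\le1-1/K$ and $\|\beta_0\|_\infty\le K$. The eigenvalues of $\Xi$ lie in $[1/K,K]$, and the population regression of each predictor on the others has coefficients of $\ell_1$ norm at most $1-1/K$. Here the conclusion holds conditionally on almost every sequence of designs.*

Case (b) includes $\Xi_{jk}=\rho^{|j-k|}$ for every $|\rho|<1$. The next result shows that the growth condition in (A3) is typical, whatever the design and signal.

**Proposition 3.** *Consider GIC with $nw_n=\theta\in[1/L,L]$. Assume (A1) and $E\,\mathrm{df}_\lambda\ge p/L$ on $\Lambda$. For $\theta$ outside a set of Lebesgue measure $O(1/L)$, we have $Q(\lambda)-Q(\lambda_*)\ge p(\lambda-\lambda_*)^2/L^K$ on $\Lambda$.*

The condition on $E\,\mathrm{df}_\lambda$ is automatic when $\Lambda$ is bounded and the eigenvalues of $\Sigma$ are bounded below.

### 4.2 Independent Gaussian Design

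Let the $X_{ij}$ be independent $N(0,1/n)$, with $p/n=\gamma\in(0,1)$ fixed. Suppose that $\|\beta_0\|_\infty\le K$ and that the empirical law of the entries of $\beta_0$ converges to the law of $\Theta$. Let $\zeta\sim N(0,1)$ be independent of $\Theta$. The limiting prediction error $\tau^2(\lambda)$ is determined by
$$\tau^2=1+\gamma E\{\mathrm{soft}(\Theta+\tau\zeta;\alpha\tau)-\Theta\}^2,\qquad \lambda=\alpha\tau\{1-\gamma P(|\Theta+\tau\zeta|>\alpha\tau)\},\tag{1}$$
where soft denotes soft thresholding (Miolane and Montanari 2021, Proposition 3.1).

**Proposition 4.** *Let $\Lambda\subset(0,\infty)$ be fixed, and suppose that $\tau$ attains its minimum over $\Lambda$ at an interior point. Then GCV satisfies (A1)–(A3) conditionally on almost every sequence of designs, with $h\asymp p^{-1/3}$ and $\nu\asymp p^{1/3}$.*

## 5. Conclusion

With many predictors, an information criterion near its optimum is a parabola plus a Brownian motion generated by the knots of the path. This determines the law of the selected tuning parameter, the number of variables affected, and the loss due to tuning. It also yields a set of candidate models with guaranteed asymptotic coverage. The results are asymptotic, and we have not assessed their finite-sample accuracy. They require normal errors, $n>p$, and a target model of size $p^{1-o(1)}$. Very sparse targets, $p>n$, and leave-one-out cross-validation are not covered.

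## Appendix: Proofs and Technical Details

Write $a\lesssim b$ if $a$ is at most $L^Kb$ plus a negligible quantity, uniformly in the free variables. Note that $e^{-L^2/2}$ is negligible. We assume (A1) and (A2) until the proof of Proposition 2. For $\lambda_1,\lambda_2\in\Lambda$, put $\delta=|\lambda_1-\lambda_2|$ and $d=d(\lambda_1,\lambda_2)$, and abbreviate $S_{\lambda_i}$ to $S_i$, and so on.

**Reduction.** By restricting to the column space of $X$, we may take $X$ to be an invertible $p\times p$ matrix and the response to be $y=\mu+\epsilon$, with $\mu=X\beta_0$ and $\epsilon\sim N(0,I_p)$. The variable $\mathrm{RSS}_0\sim\chi^2_{n-p}$ is independent of $y$. Put $r_\lambda=y-X\hat\beta_\lambda$, so that $D_\lambda=\|r_\lambda\|^2$. Put $z=X^\top y$ and $c(\lambda)=X^\top r_\lambda$, and let $P_\lambda$ project onto the active columns.

We use the following standard facts (see Tibshirani and Taylor 2012). The residual $r_\lambda$ is the projection of $y$ onto $\{r:\|X^\top r\|_\infty\le\lambda\}$. It is continuous and piecewise linear in $\lambda$ with finitely many pieces, and almost everywhere
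$$r_\lambda=(I-P_\lambda)y+\lambda v_\lambda,\qquad \partial_\lambda r_\lambda=v_\lambda,\qquad\nabla_\epsilon r_\lambda=I-P_\lambda.\tag{2}$$
Hence $\|r_\lambda\|+\|v_\lambda\|\lesssim\sqrt p$ and $\|(I-P_\lambda)\mu\|\lesssim\sqrt p+\|\epsilon\|$.

**Deleting a column.** The fit $\hat\beta^j_\lambda$ without column $j$ depends only on $z_{-j}$. For $\varsigma=\pm1$, define
$$t_j^\varsigma(\lambda)=x_j^\top X\hat\beta^j_\lambda+\varsigma\lambda,\qquad u_j^\varsigma(\lambda)=\partial_\lambda t_j^\varsigma=\varsigma-x_j^\top v_\lambda^j .$$
By the optimality conditions, $j\notin S_\lambda$ exactly when $z_j\in I_j(\lambda)=[t_j^-,t_j^+]$, and in that case $\hat\beta_\lambda=\hat\beta_\lambda^j$. Given $z_{-j}$, the variable $z_j$ has a normal density $\phi_j$ with variance in $[1/L,L]$.

A knot of index $j$ and sign $\varsigma$ is a solution of $z_j=t_j^\varsigma(\lambda)$. For a weight $\psi$ depending on $(\lambda,z_{-j})$, a change of variables gives
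$$E\Big\{\sum_{\text{such knots}}\psi(\lambda)\ \Big|\ z_{-j}\Big\}=\int\psi\,\phi_j(t_j^\varsigma)|u_j^\varsigma|\,d\lambda.\tag{3}$$
We set $\kappa(\lambda)=\sum_{j,\varsigma}E\{\phi_j(t_j^\varsigma)|u_j^\varsigma|\}$. Let $\Omega_j$ be the event in (A2) for index $j$, and let $\Omega=\bigcap_j\Omega_j$. The event $\Omega_j$ depends only on $z_{-j}$, and $|u_j^\varsigma|\le2L$ on it.

For a Lipschitz vector field $f(\epsilon)$, write $\mathcal Tf=\epsilon^\top f-\operatorname{div}f$ and $V(f)=\|f\|^2+\|\nabla f\|_F^2$. The first lemma is a finite-dimensional case of the change-of-variables formula of Ramer (1974). Its second-order term is the Stein formula of Bellec and Zhang (2021).

**Lemma A.1.** *If $f$ has Lipschitz constant $l\le1/2$, there is a random variable $R$ with $|R|\le l\|\nabla f\|_F^2$ such that*
$$E\exp\left[\mathcal Tf-\tfrac12\|f\|^2-\tfrac12\operatorname{tr}\{(\nabla f)^2\}+R\right]=1.\tag{4}$$
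*Hence $Ee^{\mathcal Tf-V(f)}\le1$. If $l\le1/4$, then $Ee^{\mathcal Tf}\le\{Ee^{4V(f)}\}^{1/2}$.*

*Proof.* The map $\epsilon\mapsto\epsilon-f(\epsilon)$ is a bi-Lipschitz bijection. Substituting it into the normal integral gives $E\{\det(I-\nabla f)\exp(\epsilon^\top f-\|f\|^2/2)\}=1$. Expand $\log\det(I-A)=-\sum_k\operatorname{tr}(A^k)/k$ and use $|\operatorname{tr}A^k|\le l^{k-2}\|A\|_F^2$ for $k\ge2$. The last claim follows from the preceding one, applied to $2f$, and Cauchy–Schwarz. $\square$

The next lemma rests on the observation that the distance between two Lasso supports is nearly a divergence.

**Lemma A.2.** *For $|t|\le L^{-K}$, we have $\log Ee^{t(d-Ed)}\lesssim pt^2+|t|p\delta^2$.*

*Proof.* The claim is trivial if $\delta>\lambda_1/8$. Otherwise, let $\chi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set
$$g_j=\big|\{\lambda_1-|c_j(\lambda_1)|\}-\{\lambda_2-|c_j(\lambda_2)|\}\big|,\qquad F_j=-\chi\{c_j(\lambda_1)/\lambda_1\}\,g_j .$$
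Almost everywhere, $\partial c_j(\lambda)/\partial z_j=1\{j\notin S_\lambda\}$.

Suppose that $|c_j(\lambda_1)-c_j(\lambda_2)|\le\lambda_1/8$. If the factor $\chi$ vanishes, then $j$ is inactive at both points. If it does not, the two correlations have a common sign $\varsigma$, and $\partial g_j/\partial z_j=-\varsigma1\{j\in S_1\triangle S_2\}$. Moreover, the factor $\chi$ equals $\varsigma$ when $j\in S_1\triangle S_2$. In all cases,
$$\partial F_j/\partial z_j=1\{j\in S_1\triangle S_2\}-\lambda_1^{-1}\chi'\{c_j(\lambda_1)/\lambda_1\}g_j .$$
Since $\|c(\lambda_1)-c(\lambda_2)\|^2\lesssim p\delta^2$, the supposition fails for $\lesssim p\delta^2$ indices. For each of them the last display is in error by at most 3. With $f=X^{-\top}F$, we therefore have
$$d=\epsilon^\top f-\mathcal Tf+\lambda_1^{-1}\sum_j\chi'\{c_j(\lambda_1)/\lambda_1\}g_j+O(L^Kp\delta^2).$$

The field $f$ has norm $\lesssim\sqrt p$ and Lipschitz constant $\lesssim1$. So $V(f)\lesssim p$, and Lemma A.1 controls $\mathcal Tf$. The other two terms have gradients of norm $\lesssim\sqrt p+\|\epsilon\|$. They are controlled by the inequality $Ee^{G-EG}\le E\exp(\pi^2\|\nabla G\|^2/8)$ (Pisier 1986). Hölder's inequality combines the three bounds. $\square$

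**Lemma A.3.** *For $|J|\le2$, $\lambda\in\Lambda$ and $e>0$,*
$$P\{|\hat\beta_{\lambda,j}|\le e\text{ and }|c_j(\lambda)|\ge\lambda-e\text{ for all }j\in J\}\le(L^Ke)^{|J|}.$$
*If $\Lambda$ is divided into cells of length $\rho$, the probability that some cell contains knots of two different indices is at most $L^Kp^3\rho$.*

*Proof.* Let $r^J$ be the residual of the Lasso without the columns in $J$. The vector $r_\lambda$ is the residual of that same Lasso applied to $y-X_J\hat\beta_{\lambda,J}$. On the stated event, therefore, $\|r_\lambda-r^J\|\le L^Ke$, and each $x_j^\top r^J$ with $j\in J$ is within $L^Ke$ of $\pm\lambda$. Given $z_{-J}$, the vector $X_J^\top r^J$ is a translate of $z_J$, and its density is at most $L$. This proves the first claim.

The coordinates of $\hat\beta_\lambda$ and $c(\lambda)$ have speed at most $L\sqrt p$. Apply the first claim at an endpoint of each cell with $e=2L\sqrt p\,\rho$, and sum over cells and pairs of indices. $\square$

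Letting $\rho\to0$ shows that knots of different indices almost surely never coincide.

We next compare the two fits. Let $N_i$ be the set of $j\notin S_i$ for which $z_j$ is within $2L\delta$ of an endpoint of $I_j(\lambda_i)$. On $\Omega$, we have $S_2\setminus S_1\subset N_1$ and $S_1\setminus S_2\subset N_2$. For $\delta\le s\le1$, let $E_s$ denote expectation when $\epsilon$ is normal with an arbitrary mean and covariance $s^2I$.

**Lemma A.4.** *Let $W_j$ be functions of $\hat\beta_{\lambda_i}$ with $0\le W_j\le p^{O(1)}$. Then*
$$E_s\sum_{j\in N_i}W_j\lesssim\frac\delta s\,E_s\sum_{j\notin S_i}W_j .$$

*Proof.* For a normal density $\phi$ with standard deviation $\sigma$ and any interval $I$,
$$\sup_I\phi\le\frac1{|I|}\int_I\phi+\int_I|\phi'|\le\Big(\frac1{|I|}+\frac L\sigma\Big)\int_I\phi+\frac{e^{-L^2/2}}\sigma .\tag{5}$$
The second inequality follows by splitting the integral of $|\phi'|$ at distance $L\sigma$ from the mean. Condition on $z_{-j}$ and take $I=I_j(\lambda_i)$, so that $|I|\ge2/L$ and $\sigma\ge s/\sqrt L$. The weight $W_j$ is constant for $z_j\in I$, and $j\in N_i$ on a subset of $I$ of length at most $4L\delta$. Summing over $j$ gives the claim. $\square$

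Define the quadratic form $\Gamma(g)=\sum_{i=1}^2\sum_{j\in N_i}\{x_j^\top(I-P_i)g\}^2$. By (2), $|x_j^\top(I-P_i)y|\le\lambda_i(1+|x_j^\top v_i|)$. Lemma A.4 therefore gives, for any fixed unit vector $g$,
$$E_s\Gamma(g)\lesssim\frac\delta s,\qquad E_s\{\Gamma(y)+\Gamma(\mu)+\Gamma(\epsilon)\}\lesssim\frac\delta s\,(p+E_s\|\epsilon\|^2).\tag{6}$$
Here we used $\Gamma(\epsilon)\le2\Gamma(y)+2\Gamma(\mu)$.

**Lemma A.5.** *On $\Omega$, for all vectors $g$ and $\tilde g$,*
$$|g^\top(P_1-P_2)\tilde g|\le L\{\Gamma(g)\Gamma(\tilde g)\}^{1/2}.\tag{7}$$
*Each of $Ed$, $E\|(P_1-P_2)\mu\|^2$ and $E\|v_1-v_2\|^2$ is $\lesssim p\delta$. The variable $d-\|P_1-P_2\|_F^2$ is nonnegative and has mean $\lesssim p\delta^2$.*

*Proof.* Let $P_\cup$ and $P_\cap$ project onto the columns in $S_1\cup S_2$ and $S_1\cap S_2$. The difference $P_\cup-P_1$ projects onto the columns of $(I-P_1)X_{S_2\setminus S_1}$. Their Gram matrix is a Schur complement in a principal submatrix of $\Sigma$, so its eigenvalues are at least $1/L$. The same holds with the indices exchanged, and (7) follows by Cauchy–Schwarz.

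The remaining bounds are trivial for $\delta>1$, so let $\delta\le1$. Lemma A.4 with $W_j=1$ gives $Ed\lesssim p\delta$. Since $\Gamma(g)\le2L\|g\|^2$, inequality (7) implies $\|(P_1-P_2)\tilde g\|^2\lesssim\Gamma(\tilde g)$ on $\Omega$. The next two bounds now follow from (6) and the identity $\lambda_1v_1-\lambda_2v_2=r_1-r_2+(P_1-P_2)y$.

Finally, put $\Pi_i=P_i-P_\cap$, so that $d-\|P_1-P_2\|_F^2=2\operatorname{tr}(\Pi_1\Pi_2)\ge0$. Let $\check x_k$, $k\in S_1$, be the columns of $X_{S_1}\Sigma_{S_1S_1}^{-1}$. The range of $\Pi_1$ is spanned by the $\check x_k$ with $k\in S_1\setminus S_2$. The range of $\Pi_2$ is spanned by the $(I-P_\cap)x_j$ with $j\in S_2\setminus S_1$. Both Gram matrices have eigenvalues at least $1/L$, and hence
$$\operatorname{tr}(\Pi_1\Pi_2)\le L^2\sum_{j\in S_2\setminus S_1}\ \sum_{k\in S_1\setminus S_2}(\check x_k^\top x_j)^2 .$$
Because $\hat\beta$ is $L$-Lipschitz in $z$, on $\Omega$ the set $S_1\setminus S_2$ lies in $T=\{k\in S_1:|\hat\beta_{\lambda_1,k}|\le2L^2\delta\}$. Apply Lemma A.4 with $W_j=\sum_{k\in T}(\check x_k^\top x_j)^2$. We have $\sum_jW_j\le L^2|T|$, and $E|T|\lesssim p\delta$ by Lemma A.3. $\square$

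**Lemma A.6.** *The function $\kappa$ and the first two derivatives of $ED_\lambda$ and $E\,\mathrm{df}_\lambda$ are continuous. Each is $\lesssim p$ in absolute value and changes by $\lesssim p\sqrt\delta$ between $\lambda_1$ and $\lambda_2$. Moreover, $|(E\,\mathrm{df}_\lambda)'|\le\kappa(\lambda)$ and $|Ed-\kappa(\lambda_1)\delta|\lesssim p\delta^{3/2}$.*

*Proof.* Stein's formula gives $E\,\mathrm{df}_\lambda=p-E\epsilon^\top r_\lambda$. By (2),
$$(ED_\lambda)'=2\lambda E\|v_\lambda\|^2,\qquad(E\,\mathrm{df}_\lambda)'=-E\epsilon^\top v_\lambda .\tag{8}$$
Each knot changes $\mathrm{df}_\lambda$ by one, so $|(E\,\mathrm{df}_\lambda)'|\le\kappa(\lambda)$.

Let $w_j$ be the residual of $x_j$ on the active columns of $\hat\beta^j_\lambda$, and let $A_j=\|w_j\|^2\in[1/L,L]$. Consider a knot of index $j$ and sign $\varsigma$, and write $u=u_j^\varsigma$. Almost surely $u\ne0$ and the knot is not a breakpoint of the path without $j$, because $z_j$ has a conditional density. By block inversion, adding $j$ to the model adds $uw_j/A_j$ to $v$, and this vector is orthogonal to $v^j$. As $\lambda$ increases, $j$ leaves if $\varsigma u>0$ and enters otherwise. At the knot, (2) gives $w_j^\top y=\lambda u$. Summing the jumps with (3) yields
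$$(E\|v_\lambda\|^2)'=-\sum_{j,\varsigma}\varsigma E\frac{\phi_j(t_j^\varsigma)u^3}{A_j},\qquad
(E\epsilon^\top v_\lambda)'=-\sum_{j,\varsigma}\varsigma E\frac{\phi_j(t_j^\varsigma)u^2(\lambda u-w_j^\top\mu)}{A_j}.$$
These expressions and $\kappa$ are continuous by dominated convergence, since a fixed $\lambda$ is almost surely not a breakpoint of any of the paths.

Let $\psi$ be any of $u$, $u^3/A_j$ and $u^2w_j^\top\mu/A_j$, and put $G_{j\varsigma}=\phi_j(t_j^\varsigma)\psi$. The bounds on $\kappa$ and the derivatives follow from
$$\sum_{j,\varsigma}E|G_{j\varsigma}(\lambda_1)|\lesssim p,\qquad\sum_{j,\varsigma}E|G_{j\varsigma}(\lambda_1)-G_{j\varsigma}(\lambda_2)|\lesssim p\sqrt\delta .\tag{9}$$
It suffices to prove (9) for $\delta\le L^{-K}$. All terms are polynomially bounded, so $\Omega_j^c$ contributes negligibly.

On $\Omega_j$, apply (5) to the union $\tilde I$ of the intervals $I_j(\lambda)$ with $\lambda$ between $\lambda_1$ and $\lambda_2$. This union exceeds $I_j(\lambda_1)\cap I_j(\lambda_2)$ by length at most $4L\delta$. The excess contributes at most $\tfrac12\sup_{\tilde I}\phi_j$ to the right side of (5) and can be absorbed. Since also $|\phi_j'|\lesssim\phi_j$ pointwise,
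$$\sup_{\tilde I}(\phi_j+|\phi_j'|)\lesssim P(j\notin S_1\cup S_2\mid z_{-j}).$$
The second sum in (9) is therefore
$$\lesssim E\sum_\varsigma\sum_{j\notin S_1\cup S_2}1_{\Omega_j}\{\delta|\psi(\lambda_1)|+|\psi(\lambda_1)-\psi(\lambda_2)|\}.$$
For these $j$, the fits with and without column $j$ agree at both points. Put $m_j=1+|x_j^\top(I-P_1)\mu|$. Then $|\psi(\lambda_1)|\lesssim m_j$ and
$$|\psi(\lambda_1)-\psi(\lambda_2)|\lesssim m_j\{|x_j^\top(v_1-v_2)|+|x_j^\top(P_1-P_2)x_j|\}+|x_j^\top(P_1-P_2)\mu|.$$
Now $E\sum_jm_j^2\lesssim p$ and $\sum_j\{x_j^\top(P_1-P_2)x_j\}^2\le L^2d$. Cauchy–Schwarz and Lemma A.5 give the second bound in (9). The same comparison bounds the first sum by $L^KE\sum_jm_j\lesssim p$.

Lastly, on $\Omega_j$ and for $\delta\le L^{-K}$,
$$P(j\in S_1\triangle S_2\mid z_{-j})=\sum_\varsigma\Big|\int_{\lambda_1}^{\lambda_2}\phi_j(t_j^\varsigma)u_j^\varsigma\,d\lambda\Big|.$$
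The estimate of $Ed$ follows from (9) with $\psi=u$. It is trivial for larger $\delta$. $\square$

*Proof of Lemma 1.* The smoothness claims and upper bounds follow from Lemma A.6 and the chain rule, which also give
$$|Q''(\lambda_1)-Q''(\lambda_2)|\lesssim p\sqrt\delta.\tag{10}$$
Assumption (A3) gives $H\ge2p/L$. Since $Q'(\lambda_*)=0$ and $\|v_\lambda\|^2\ge\mathrm{df}_\lambda/L$, equation (8) gives
$$\theta\kappa(\lambda_*)\ge\partial_2\Psi\cdot2\lambda_*E\|v_{\lambda_*}\|^2\ge p/L^K.\qquad\square$$

Fix a nonrandom $\lambda_0\in\Lambda$ and write $\Delta=\lambda-\lambda_0$. The *fine grid* divides $\Lambda$ into equal cells of length of order $p^{-4}$.

**Lemma A.7.** *Let $F_\lambda$ be $D_\lambda$ or $\epsilon^\top r_\lambda$. With probability tending to one, for all $\lambda\in\Lambda$,*
$$|F_\lambda-F_{\lambda_0}-E(F_\lambda-F_{\lambda_0})|\lesssim1+\sqrt p\,|\Delta|.$$

*Proof.* We first show that $G=F_{\lambda_1}-F_{\lambda_2}$ has variance $\lesssim p\delta^2$ when $\delta\le1$. Its gradient is $-2(P_1-P_2)y$ or $r_1-r_2-(P_1-P_2)\epsilon$, so $E\|\nabla G\|^2\lesssim p$.

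Realize $\epsilon$ as the value at time one of a $p$-dimensional Brownian motion with filtration $(\mathcal F_t)$. The Clark–Ocone formula (Nualart 2006) gives
$$\operatorname{var}G=\int_0^1E\|E(\nabla G\mid\mathcal F_t)\|^2\,dt.$$
Given $\mathcal F_t$, the noise is normal with covariance $s^2I$, where $s^2=1-t$. For $s\ge\delta$, test $E(1_\Omega\nabla G\mid\mathcal F_t)$ against a unit vector and use (7), Cauchy–Schwarz and (6). This gives
$$\|E(1_\Omega\nabla G\mid\mathcal F_t)\|^2\lesssim(\delta/s)^2\{p+E(\|\epsilon\|^2\mid\mathcal F_t)\}.$$
The contribution of $\Omega^c$ is negligible. Hence $\operatorname{var}G\lesssim\int_0^1p\min\{1,\delta^2/(1-t)\}\,dt\lesssim p\delta^2$.

It follows that the absolute centered increments over the fine cells within distance $\rho\ge p^{-1/2}$ of $\lambda_0$ have a sum with mean $\lesssim\sqrt p\,\rho$. Apply Markov's inequality, with an extra factor $L^2$, at the $O(\log p)$ dyadic values of $\rho$. Within a cell, $F_\lambda$ and its mean vary by $o(1)$ when $\|\epsilon\|\le2\sqrt p$. $\square$

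Define $U(\lambda)=\mathcal Tr_\lambda=\epsilon^\top r_\lambda-p+\mathrm{df}_\lambda$, which has mean zero. By Lemma A.7, $U(\lambda)-U(\lambda_0)$ differs from the centered increment of $\mathrm{df}_\lambda$ by $\lesssim1+\sqrt p|\Delta|$.

**Lemma A.8.** *With probability tending to one, for all $\lambda_1,\lambda_2\in\Lambda$,*
$$|d-\kappa(\lambda_1)\delta|\lesssim\sqrt p+p\delta^{3/2},\qquad|U(\lambda_1)-U(\lambda_2)|\lesssim(p\delta+\sqrt p)^{1/2}.$$

*Proof.* Fix two fine grid points. Lemma A.2 with $t=\pm p^{-1/2}$ and Lemma A.6 give the first bound outside an event of negligible probability. The field $f=r_1-r_2$ has Jacobian $P_2-P_1$, so it is 1-Lipschitz and
$$V(f)\le d+L^Kp\delta^2.\tag{11}$$
Thus $V(f)\le V_0=L^K(p\delta+\sqrt p)$ outside the same event. Lemma A.1 applied to $\pm Lf/\sqrt{V_0}$ gives
$$P\{|\mathcal Tf|>2L\sqrt{V_0},\ V(f)\le V_0\}\le2e^{-L^2}.$$
Take a union bound over pairs. By Lemma A.3, with probability tending to one at most one variable changes status within each cell. This extends both bounds to all of $\Lambda$. $\square$

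*Proof of Theorem 1.* The claim about $d$ follows from Lemmas A.6 and A.8. For the other claim, it suffices by Lemma A.7 to treat
$$W(t)=\{U(\lambda_0+th)-U(\lambda_0)\}/\sqrt{\kappa h}.$$
Suppose that $\lambda_1,\lambda_2$ are within $2p^{-\eta/2}$ of $\lambda_0$ and that $\delta\ge\delta_0=p^{-1/2+\eta/2}$. Lemmas A.2 and A.6 with (11) show that, for each fixed $a>0$ and uniformly over such pairs,
$$E\exp\{aV(r_1-r_2)/(\kappa\delta)\}\le e^{a+o(1)}.\tag{12}$$
Lemma A.1 then bounds $E\exp[\pm\{U(\lambda_1)-U(\lambda_2)\}/\sqrt{\kappa\delta}]$ by a constant. Therefore
$$E\{U(\lambda_1)-U(\lambda_2)\}^4\le K(\kappa\delta)^2.\tag{13}$$
By Kolmogorov's criterion, the linear interpolation of $W$ on the grid of spacing $\delta_0/h$ is tight. By Lemma A.8, the interpolation error is uniformly $\lesssim p^{-\eta/4}$.

For the finite-dimensional laws, write $\sum_ia_iW(t_i)=\mathcal Tf$, where
$$f=(\kappa h)^{-1/2}\sum_ia_i(r_{\lambda_0+t_ih}-r_{\lambda_0}).$$
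Both $\|f\|$ and the Lipschitz constant of $f$ tend to zero, and $\nabla f$ is symmetric. Lemma A.5 and the claim about $d$ give $\|P_{\lambda_0+sh}-P_{\lambda_0+th}\|_F^2/(\kappa h)\to|s-t|$ in probability. By polarization,
$$\operatorname{tr}\{(\nabla f)^2\}\xrightarrow{P}\sigma^2=\tfrac12\sum_{i,k}a_ia_k(|t_i|+|t_k|-|t_i-t_k|).$$
By (12) and Hölder's inequality, every exponential moment of $V(f)$ is bounded. So $e^{\mathcal Tf}$ is bounded in $L^2$ by Lemma A.1. The integrand in (4) is $e^{\mathcal Tf}$ times a factor in $[0,1]$ that tends in probability to $e^{-\sigma^2/2}$. Hence $Ee^{\mathcal Tf}\to e^{\sigma^2/2}$ for all $(a_i)$, which identifies the limit as $B$. $\square$

*Proof of Theorem 2.* Take $\lambda_0=\lambda_*$ and $\eta=1/10$. Let $\xi(\lambda)$ be the observed argument of $\Psi$ minus $\bar a(\lambda)$. With probability tending to one, uniformly on $\Lambda$,
$$n\|\xi(\lambda_*)\|\lesssim\sqrt n,\qquad n\|\xi(\lambda)-\xi(\lambda_*)\|\lesssim\sqrt p.\tag{14}$$
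The first bound uses the Gaussian Poincaré inequality for $D$ and $\epsilon^\top r$, and Lemma A.1 for $U$. The second uses Lemmas A.7 and A.8. Neither uses (A3).

Write $C-Q=n\xi^\top g$, where $g(\lambda)=\int_0^1\nabla\Psi(\bar a+s\xi)\,ds$. By (A1), (14) and Lemma A.6,
$$n\|g(\lambda)-g(\lambda_*)\|\lesssim p|\Delta|+\sqrt p,\qquad\|g(\lambda)-\nabla\Psi\{\bar a(\lambda_*)\}\|\lesssim|\Delta|+n^{-1/2}.$$
The increment of $C-Q$ equals $n\{\xi(\lambda)-\xi(\lambda_*)\}^\top g(\lambda)+n\xi(\lambda_*)^\top\{g(\lambda)-g(\lambda_*)\}$. With Lemma A.7, this gives
$$C(\lambda)-C(\lambda_*)=Q(\lambda)-Q(\lambda_*)+\theta\{U(\lambda)-U(\lambda_*)\}+O\{L^K(1+\sqrt p|\Delta|)\}.\tag{15}$$

For $|\Delta|>p^{-1/20}$, the right side is at least $p^{9/10}/(2L)$, by (A3) and Lemma A.8. For $|th|\le p^{-1/20}$, equations (10) and (15) give, uniformly,
$$\{C(\lambda_*+th)-C(\lambda_*)\}/\nu=\{1+o(1)\}t^2+W(t)+o_P(1)(1+|t|).\tag{16}$$
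By (13) and the maximal inequality of Billingsley (1999, Theorem 10.2), the probability that $|W|$ exceeds $T$ at a grid point of this range with $|t|\le2T$ is at most $K/T^2$. Summing over dyadic $T$ and adding the interpolation error gives
$$\sup_{|th|\le p^{-1/20}}|W(t)|/(1+|t|)=O_P(1).\tag{17}$$
Thus $(\hat\lambda-\lambda_*)/h$ is tight. The process (16) converges on compact sets to $t^2+B(t)$, which has an almost surely unique minimizer. The argmax theorem (Kim and Pollard 1990) and the symmetry of $B$ give the first two coordinates jointly. Theorem 1 gives the third.

For $C_p$, we have $\theta=2$, $E\ell=Q-n$ and $\ell(\lambda)=\|\epsilon\|^2-2\epsilon^\top r_\lambda+D_\lambda$. By Lemma A.7,
$$\ell(\lambda)-\ell(\lambda_*)=Q(\lambda)-Q(\lambda_*)+O\{L^K(1+\sqrt p|\Delta|)\}.\tag{18}$$
With (A3), this gives $\ell(\lambda_*)-\min\ell\lesssim1$. It also gives $\{\ell(\hat\lambda)-\ell(\lambda_*)\}/\nu\to Z^2$ in law, where $\nu=(32\kappa^2/H)^{1/3}$. $\square$

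*Proof of Corollary 1.* Let $\tilde\lambda$ minimize the criterion with $\mathrm{RSS}_0$ replaced by $n-p$. This criterion is a function of $X$ and the path, and it satisfies (15) and (16) with the same $W$. So $(\hat\lambda-\lambda_*,\tilde\lambda-\lambda_*)/h\to(Z,Z)$ in law.

For each $e>0$, the conditional probability that $|\hat\lambda-\tilde\lambda|>eh$ therefore tends to zero in probability. Both quantiles then lie within $eh$ of $\tilde\lambda$ with probability tending to one. Finally, $P(|\tilde\lambda-\lambda_*|\le eh)\to P(|Z|\le e)$, which vanishes as $e\to0$. $\square$

*Proof of Theorem 3.* We begin with the limit law. Put $G(t)=B(t)-t^2$ and $F(x)=P(\sup_{t\ge0}G<x)$. For $0<e<x$, stop $B$ at its exit time $\sigma$ from $(-e,e)$. Before $\sigma$ we have $G<x$, and afterward $(\sigma+s)^2\ge s^2$. The strong Markov property gives $F(x)\ge\{F(x-e)+F(x+e)\}/2$. So $F$ is concave on $(0,\infty)$, and $F(x)/x$ is nonincreasing.

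On $[0,T]$, the law of $G$ has density proportional to $\exp[-2\int_0^T\{G(T)-G(s)\}\,ds]$ with respect to Wiener measure. Under Wiener measure, given that the maximum is at $t$, the paths $m_1(s)=G(t)-G(t-s)$ and $m_2(s)=G(t)-G(t+s)$ are independent Brownian meanders (Denisov 1984). The density factors as $\exp(-2\int_0^tm_1)$ times a function of $(t,m_2)$.

The endpoint $x$ of a meander of length $t$ has density proportional to $xe^{-x^2/(2t)}$. Given $x$, the meander is a three-dimensional Bessel bridge from $0$ to $x$ (Imhof 1984). Let $b_t(x)$ be the mean of $\exp(-2\int m_1)$ under this bridge. Reversed in time, the bridges are one diffusion started from different points. Coupling them when they meet shows that $b_t$ is nonincreasing.

The two halves of $G$ are independent. Given that the maximum over $(-\infty,T]$ is at $t>0$, its value therefore has density proportional to
$$x^2e^{-x^2/(2t)}\cdot b_t(x)\,F(x)/x .$$
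This is the density of $\sqrt t\,\chi_3$ times a nonincreasing function. So the value is continuously distributed and stochastically smaller than $\sqrt t\,\chi_3$. As $T\to\infty$, this maximum coincides with the global one with probability tending to one. By symmetry, $M/\sqrt{|Z|}$ has a continuous law that is dominated by that of $\chi_3$.

By (14), $\hat\theta/\theta\to1$ in probability. Theorem 2 and the identity $\nu=\theta\sqrt{\kappa h}$ now give the coverage. Since $d\le p$, equation (15) excludes $|\Delta|>p^{-1/20}$ from $\mathcal C_q$. In the remaining range, Lemma A.8 and the triangle inequality give $d(\lambda_*+th,\hat\lambda)\le O_P(1)\kappa h(1+|t|)$. Equations (16) and (17) then bound $|t|$ on $\mathcal C_q$ in probability. $\square$

*Proof of Proposition 1.* By (15) and Lemma A.8, the increments of $C$ and $Q$ from $\lambda_*$ differ by $\lesssim(p|\Delta|+\sqrt p)^{1/2}$. Hence $\bar C(\lambda_*)-C(\lambda_*)\lesssim pb^2$, while
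$$\bar C(\lambda)-C(\lambda_*)\ge p\Delta^2/L-L^K\sqrt{p(|\Delta|+b)}.$$
So $|\bar\lambda-\lambda_*|\lesssim b$. In this range, (10) gives, almost everywhere,
$$\bar C'(\lambda)=\frac{C(\lambda+b)-C(\lambda-b)}{2b}=H\Delta+O\{L^K(pb^{3/2}+\sqrt{p/b})\}=H\Delta+O(L^Kp^{5/8}).$$
Thus $|\bar\lambda-\lambda_*|\lesssim p^{-3/8}$. The bound on the loss follows from (18). $\square$

*Proof of Proposition 2.* (a) We use the Combes–Thomas argument. For small $|a|$, conjugating $\Sigma_{SS}$ by $\operatorname{diag}(e^{ak})_{k\in S}$ changes it by $O(|a|)$ in operator norm. For a small constant $a>0$, it follows that $|(\Sigma_{SS}^{-1})_{kl}|\le2Ke^{-a|k-l|}$, uniformly in $S$. Therefore $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1$ is bounded, and (A2) holds surely.

(b) By the standard singular value bounds for Gaussian matrices, the eigenvalues of $\Sigma$ lie in $[1/K,K]$ outside an exponentially rare event. Write $x_k=X_{-k}\gamma_k+e_k$, where $e_k\sim N(0,\sigma_k^2I/n)$ is independent of $X_{-k}$. Let $v^{jk}_\lambda$ be the direction for the path without columns $j$ and $k$, with $v^{jj}=v^j$.

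If $k$ is active in $\hat\beta^j_\lambda$, then $|x_k^\top v^j_\lambda|=1$. Otherwise $v_\lambda^j=v_\lambda^{jk}$, and $x_k^\top v^j_\lambda=\gamma_k^\top X_{-k}^\top v^j_\lambda+e_k^\top v_\lambda^{jk}$. Since $\|\gamma_k\|_1\le1-1/K$,
$$\|X^\top v_\lambda^j\|_\infty\le\max\{1,\ K\max_k|e_k^\top v_\lambda^{jk}|\}.$$

Condition on $(X_{-k},Y)$. This determines the path $v^{jk}$ and the vector $\tilde\epsilon=\epsilon+\beta_{0k}e_k$. Then $e_k$ is normal, with covariance at most $KI/n$ and mean of norm at most $K\|\tilde\epsilon\|/n$. Outside an event of negligible probability, each $e_k^\top v^{jk}_\lambda$ therefore has bounded conditional mean and variance.

Given a well-conditioned $X_{-k}$ alone, $Y$ is normal with scalar covariance. So (3) and $|u|\le K\sqrt p$ bound the expected number of knots of this path by $p^2$. The path thus has at most $\exp(\log^2p)$ directions, outside an event of negligible probability. A union bound gives $\max_{j,k}\sup_\lambda|e_k^\top v_\lambda^{jk}|\le\log^2p$ outside such an event. Markov's inequality and the Borel–Cantelli lemma transfer the bound to the conditional law given $X$. $\square$

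*Proof of Proposition 3.* Write $Q=Q_0+\theta e$, where $e(\lambda)=E\,\mathrm{df}_\lambda$. The function $g(\theta)=\min_\Lambda(Q_0+\theta e)$ is concave on $\mathbb R$ with slopes in $[0,p]$. Apply the Hardy–Littlewood maximal inequality to the measure $-g''$. For $\theta$ outside a set of measure $O(1/L)$, the derivative $g'(\theta)=e(\lambda_*)$ exists and
$$g(\theta+x)\ge g(\theta)+xe(\lambda_*)-Lpx^2/2\quad\text{for all }x.$$
Since $Q(\lambda)+xe(\lambda)\ge g(\theta+x)$, optimizing over $x$ shows that $G=Q(\lambda)-Q(\lambda_*)$ is at least $\{e(\lambda)-e(\lambda_*)\}^2/(2Lp)$. By (8), $Q_0'\ge p/L^K$. Using also $G\lesssim p$, we obtain
$$p|\lambda-\lambda_*|/L^K\le G+\theta|e(\lambda)-e(\lambda_*)|\le L^K\sqrt{pG}.\qquad\square$$

*Proof of Proposition 4.* Proposition 2 gives (A1) and (A2). Each $I_j(\lambda)$ has bounded length and $\phi_j$ has variance bounded below, so $E\,\mathrm{df}_\lambda\ge p/K$.

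We first show that every stationary point of $\tau$ has $\tau''>0$; quasi-convexity of the risk is due to Mousavi et al. (2018). Write the first equation in (1) as $1=\tau^{-2}+\gamma R(\tau,\alpha)$, where $R$ is the risk of soft thresholding at $\alpha$ for the signal $\Theta/\tau$ in unit noise. This risk is nonincreasing in $\tau$, so $\tau'$ is a positive multiple of $\alpha'\partial_\alpha R$. The second equation rules out $\alpha'=\tau'=0$, and hence $\alpha'\ne0$. At a stationary point, therefore, $\partial_\alpha R=0$, and $\tau''$ has the sign of $\partial^2_\alpha R$.

Let $f$ and $\bar F$ be the density and survival function of $|\Theta/\tau+\zeta|$. Stein's formula gives $\partial_\alpha R=2\{\alpha\bar F(\alpha)-f(\alpha)\}$. The function $e^{x^2/2}f(x)$ is a mixture of hyperbolic cosines and so is log-convex. Let $m$ be its logarithmic derivative at $\alpha$. At a stationary point, $\partial_\alpha^2R=2\bar F(\alpha)(1-\alpha m)$. By log-convexity and Jensen's inequality,
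$$1=\int_0^\infty\frac{f(\alpha+x/\alpha)}{f(\alpha)}dx\ge\int_0^\infty e^{-x}e^{mx/\alpha-x^2/(2\alpha^2)}dx>e^{m/\alpha-1/\alpha^2}.$$
Hence $\alpha m<1$. The minimizer of $\tau$ is thus unique and nondegenerate.

Let $\tau_p$ solve (1) for the empirical law of $\beta_0$. The pair $(\lambda/\alpha,\tau)$ is the saddle point of the smooth function in Equation (8) of Miolane and Montanari (2021). That function has a negative second derivative in its first argument and a positive one in its second, so its Hessian is invertible. The implicit function theorem gives $\tau_p\to\tau$ in $C^3(\Lambda)$.

For GCV, Corollary 4.1 of the same paper states that
$$P\Big\{\sup_\Lambda|e^{C/(2n)}-\tau_p|\ge e_0\Big\}\le Ke_0^{-6}\exp(-pe_0^6/K),\qquad 0<e_0\le1 .$$
Take $e_0=p^{-1/7}$ and combine this with (14). For almost every design sequence, $\sup_\Lambda|Q/n-2\log\tau_p|\lesssim p^{-1/7}$. Comparing first and second differences with step $p^{-1/20}$ and using (10), we find that $Q/n\to2\log\tau$ in $C^2(\Lambda)$. This proves (A3) and $H\asymp p$.

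Finally, $\theta\asymp1$, and the proof of Lemma 1 with constants in place of $L$ gives $\kappa\ge p/K$. The first inequality in (5), with Cauchy–Schwarz, gives
$$\kappa\le KE\sum_j(1+|x_j^\top v_{\lambda_*}|)\{1+|z_j-E(z_j\mid z_{-j})|\}\le Kp.\qquad\square$$
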